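# How Many Unrecorded Ties Make Contagion Indistinguishable From Latent Confounding? A Sharp Threshold For The Subcritical Ising Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The tests of Wu and Bhattacharya (2024) separate contagion from latent confounding in a single network, provided the network is known. We ask what fraction of ties can go unrecorded before no test works. We study balanced binary contagion: a zero-field Ising model with interaction $\beta>0$ on $N$ units of maximum degree $\Delta$, with $R=(\Delta-1)\tanh\beta<1$. The competing explanation is confounding whose unrecorded ties are on average no stronger than its recorded ties. The exact worst-case threshold is the share of total correlation that contagion places on pairs of non-friends. This share never exceeds $R$, and it tends to $R$ on regular tree-like networks. Below it we give a consistent test. Above it every test is asymptotically no better than guessing. If the recorded network has girth at least $\log_\Delta N$ and $\tanh\beta\le\tan^2(\pi/(4\Delta))$, the threshold is unchanged even when confounding must be faithful and must give all isomorphic local structures the same distribution. The proof writes the Ising model exactly as a mixture of one-parameter hidden common cause models.

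## 1 Introduction

Friends may resemble each other because they influence each other or because they share unmeasured causes. In general these explanations cannot be separated from observational data (Shalizi and Thomas, 2011). Partial remedies include longitudinal inequality tests (Ver Steeg and Galstyan, 2013) and sensitivity analysis (Clark, 2026). Wu and Bhattacharya (2024) represent contagion by undirected edges and latent confounding by bidirected edges, and test one against the other from a single realization of a network. They assume faithfulness, parameters shared across units, and a known friendship network. They list robustness to errors in that network as future work.

Several methods handle network errors in other problems. Bhattacharya et al. (2020) learn the network under partial interference, and Egami (2021) gives a sensitivity analysis for spillover through unobserved networks. Boucher and Houndetoungan (2025), Lewbel et al. (2025), and Hayes and Levin (2026) estimate linear peer effects using a model for the network or its errors. To our knowledge, no earlier work determines how many omitted ties a test of mechanism can tolerate.

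Contagion correlates all connected pairs of units. A single bidirected model that reproduces it must therefore join all of those pairs, which suggests that a few omitted ties are harmless. But the analyst does not know *which* ties were omitted, so a mixture of sparse bidirected models is enough to defeat a test. We use this to obtain two results for zero-field Ising contagion with $R<1$.

1. **An exact imitation (Theorem 4).** On every network, contagion is a mixture of models with no peer influence. The mixture adds, in expectation, at most $R/(1-R)$ unrecorded ties per recorded tie. For weak contagion on a forest, each component also has fully shared parameters, and every true tie has exactly the same correlation. On networks of logarithmic girth this holds with probability tending to one.

2. **A sharp threshold (Theorem 5).** For every sequence of bounded-degree networks, we find the omission rate at which testing becomes impossible, assuming that unrecorded ties are on average no stronger than recorded ones. In the weak-contagion, large-girth regime, adding faithfulness and full parameter sharing does not raise this rate.

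The closest constructions are the random-cluster representation (Edwards and Sokal, 1988) and other divide-and-color representations (Steif and Tykesson, 2019; Forsström, 2022). Their components give each pair correlation zero or one, so they do not give all ties a common intermediate strength. The classical common cause representation, reviewed by Kruis and Maris (2016), uses hidden variables that in general act on all units. Our main new ingredient is Lemma 3(b), which gives sparsity, exact equality in distribution, and parameter sharing together.

## 2 Model and Problem Setup

The *recorded network* $\mathcal F=(V,E)$ is a simple graph on $N$ units, with degrees between $1$ and a fixed $\Delta\ge2$. We write $E_v$ for the ties at unit $v$. We observe one realization of a layer $X\in\{-1,1\}^V$. This may be the covariate layer of Wu and Bhattacharya, or a later layer on which earlier layers have no effect.

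### 2.1 Contagion on the recorded network

Contagion is the balanced auto-logistic model
$$P_\beta(x)\propto\exp\Big(\beta\sum_{ij\in E}x_ix_j\Big),\qquad\beta>0.$$
Put
$$t=\tanh\beta,\qquad s=\sqrt t,\qquad R=(\Delta-1)t,\qquad\rho_{ij}=\mathbb E_{P_\beta}[X_iX_j].$$
We assume $R<1$ throughout. On a tree, $P_\beta$ is obtained by letting each tie transmit its value with probability $t$ and otherwise drawing a fresh sign. So $R$ is the reproduction number of the contagion when all degrees equal $\Delta$.

### 2.2 Latent confounding on the true network

A *true network* is a graph $\mathcal F^*=(V,E^*)$ with $E^*\supseteq E$. A law $Q$ is *Markov* to $\mathcal F^*$ if $X_S$ and $X_T$ are independent whenever $S$ and $T$ are disjoint and no true tie joins them. This is equivalent to the global Markov property of the bidirected graph on $\mathcal F^*$ (Richardson, 2003).

For $0\le\epsilon<1$, let $\mathcal B_\epsilon$ contain the laws $Q$ that give all units the same mean and are Markov to some true network satisfying
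$$|E^*\setminus E|\le\epsilon|E^*|,\qquad
\sum_{ij\in E^*\setminus E}|\mathrm{Cov}_Q(X_i,X_j)|\le\frac{|E^*\setminus E|}{|E|}\,\Big|\sum_{ij\in E}\mathrm{Cov}_Q(X_i,X_j)\Big|. \tag{1}$$
In words, at most a fraction $\epsilon$ of true ties is unrecorded, and these ties are on average no stronger than the recorded ones.

Call $Q$ *shared* if every isomorphism between induced subgraphs $\mathcal F^*[S]$ and $\mathcal F^*[S']$ carries the law of $X_S$ to that of $X_{S'}$. This imposes Wu and Bhattacharya's sharing assumption on local structures of all sizes at once. Let $\mathcal S_\epsilon$ contain the laws that are Markov and shared on a true network with $|E^*\setminus E|\le\epsilon|E^*|$. All ties then have equal covariance, so $\mathcal S_\epsilon\subseteq\mathcal B_\epsilon$.

Our constructions are *context models*. Partition $E$ into connected sets of ties, called contexts. A unit belongs to each context that contains one of its ties. Give each context an independent hidden fair sign, and let $H_e$ be the sign of the context containing $e$. Given these signs, the $X_v$ are independent, and the mean of $X_v$ is an odd function of $(H_e)_{e\in E_v}$.

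Such a model has mean zero and no peer influence. It is Markov to the true network that joins units belonging to a common context. We call it *logistic* if, for one $b$ common to all units,
$$\Pr(X_v=1\mid H)=\operatorname{expit}\Big(b\sum_{e\in E_v}H_e\Big).$$
Wu and Bhattacharya simulate confounding with a response of this form.

### 2.3 Goals and network asymptotics

We fix $\beta$, $\Delta$ and $\epsilon$, and let $N\to\infty$ along a sequence of recorded networks. The goal is to decide between $P_\beta$ and $\mathcal B_\epsilon$. The answer will depend on
$$C_{\rm on}=\sum_{ij\in E}\rho_{ij},\qquad C_{\rm off}=\sum_{i<j,\ ij\notin E}\rho_{ij},\qquad\epsilon_N^*=\frac{C_{\rm off}}{C_{\rm on}+C_{\rm off}}.$$

A sequence is *tree-like* if, for every fixed $k$, the radius-$k$ balls of all but $o(N)$ units induce trees. Let $n_k$ count oriented non-backtracking walks with $k$ ties, so that $n_1=2|E|$. Define
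$$\chi=\sum_{k\ge1}\frac{n_k}{n_1}\,t^{k-1}.$$

**Lemma 1.** *Every recorded network satisfies $\epsilon_N^*\le1-1/\chi\le R$. Along tree-like sequences, $\epsilon_N^*=1-1/\chi+o(1)$. If these networks are also $\Delta$-regular, then $\epsilon_N^*\to R$.*

Proofs are collected in the appendices.

## 3 Motivating Example

Suppose a study records many disjoint chains $i-j-k$, and $t\le1/4$. Under contagion, each pair of friends has correlation $t$ and the two ends have correlation $t^2$. If the network is correct, the latter correlation rules out latent confounding.

Now suppose nobody influences anybody. With probability $1-t$, the two friendships of a chain arose in separate contexts. With probability $t$, all three people belong to one context, and the tie between $i$ and $k$ went unrecorded. Each person's conditional mean is $s$ times the sum of the signs of that person's contexts.

Every true tie then has correlation exactly $t$, and every other pair is independent. Averaged over the two cases, the ends have correlation $t\cdot t$. Odd moments vanish, so the data have exactly the contagion distribution. The fraction of unrecorded ties tends to $t/(2+t)$, which is $\epsilon_N^*$ for this network.

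In a connected network the chains overlap, and moments of every order must be matched at once. The next section does this.

## 4 Contagion as a Mixture of Latent Confounding Models

We let each unit group its own ties at random, and then join the groups into contexts. For a partition $\sigma$ of $E_v$ and $h\in\{-1,1\}^{E_v}$, put
$$w_\sigma(h)=2^{|E_v|-|\sigma|}\,\mathbf 1\{h\text{ is constant on each block of }\sigma\}.$$
This is the density, relative to the uniform law, of independent fair signs assigned to the blocks.

**Lemma 2.** *Suppose each unit $v$ has a probability law $\nu_v$ on partitions of $E_v$, and odd responses $g_\sigma(h)\in[-1,1]$, such that*
$$\sum_\sigma\nu_v(\sigma)\,w_\sigma(h)\,\big(1+x\,g_\sigma(h)\big)=\prod_{e\in E_v}(1+s\,x\,h_e)\qquad\text{for all }h\text{ and }x=\pm1. \tag{2}$$
*Then $P_\beta=\sum_\pi\mathbb P(\pi)Q_\pi$ for a law $\mathbb P$ on families $\pi=(\sigma_v)_{v\in V}$, where $Q_\pi$ is a context model with responses $g_{\sigma_v}$. Its true network $(V,E^*_\pi)$ satisfies $\mathbb E|E_\pi^*\setminus E|\le(\chi-1)|E|$.*

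Equation (2) concerns a single unit. We give two solutions.

**Lemma 3.**

*(a) Mark each tie at $v$ independently with probability $s$. Put the marked ties in one block and leave the others as singletons. Then (2) holds with $g_\sigma(h)=\tanh(a\sum_eh_e)$, where $\tanh a=s$.*

*(b) Suppose $\theta=\arctan s\le\pi/(4\Delta)$. There is a law on partitions of $E_v$ into pairs and singletons under which each set of $2j$ ties is a union of pairs with probability $t^j$. With this law, (2) holds when the response to block signs $u_1,\dots,u_m$ is*
$$g_m(u)=\int_0^\infty\frac{\operatorname{Im}\prod_{b=1}^m\big(1+\mathrm i\,u_b\sinh(\theta y)\big)}{\sinh(\pi y/2)}\,dy. \tag{3}$$
*For $m\le\Delta$, this function is odd and symmetric, and $|g_m|<1$. Averaging it over one sign gives $g_{m-1}$.*

Solution (a) is the Edwards–Sokal coupling on the network with a vertex inserted in each tie, followed by resampling the units. It gives a context more weight when that context contains several of a unit's ties.

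Solution (b) treats all blocks alike, which is what parameter sharing requires. Its first responses are
$$g_1=su_1,\qquad g_2=s(u_1+u_2),\qquad g_3=s(u_1+u_2+u_3)-\frac{2s^3}{1-3t}\,u_1u_2u_3.$$

**Theorem 4.** *For every recorded network with $R<1$, the law $P_\beta$ is exactly a mixture of context models $Q_\pi$ with*
$$\mathbb E|E_\pi^*\setminus E|\le(\chi-1)|E|\le\frac R{1-R}|E|.$$
*The mixture can be chosen in either of two ways.*

*(a) Every $Q_\pi$ is logistic, with the same parameter $b=2\operatorname{artanh}s$.*

*(b) If $t\le\tan^2(\pi/(4\Delta))$, every $Q_\pi$ has response (3) and is strictly positive. On a forest, every $Q_\pi$ is shared and gives each true tie correlation exactly $t$. Along sequences of girth at least $\log_\Delta N$, the same holds with probability $1-o(1)$, and the true network has maximum degree $O(\log N)$ with probability $1-o(1)$.*

The degree bound lets us greedily choose $N/(\log N)^{O(1)}$ units at mutual distance at least six. So the true networks in (b) have the growing 6-degree separated sets that Wu and Bhattacharya require.

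The girth condition includes forests, such as the recruitment trees of chain-referral studies. It is also met by arbitrarily large regular networks of every degree (Erdős and Sachs, 1963).

## 5 The Threshold for Determining the Mechanism

Under (1), non-friends can carry only a limited share of the total covariance. The following test checks this without knowledge of $\beta$.

> **Algorithm 1** for testing with unrecorded ties
>
> **Inputs:** recorded network $\mathcal F$; data $X$; omission rate $\epsilon$.
>
> 1. Let $r_N=\lceil\log\log N\rceil$, and let $\bar X$ be the sample mean.
> 2. Let $T_1$ be the sum of $(X_i-\bar X)(X_j-\bar X)$ over recorded ties.
> 3. Let $T_2$ be the same sum over unordered pairs at recorded distance between $2$ and $r_N$.
> 4. Return "contagion" if $(1-\epsilon)T_2-\epsilon|T_1|>N^{3/4}$. Otherwise return "latent confounding."

For a possibly randomized test, let $\varphi(X)$ be its probability of returning "contagion." Its risk against a class $\mathcal C$ is
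$$\operatorname{Risk}(\varphi,\mathcal C)=\mathbb E_{P_\beta}[1-\varphi]+\sup_{Q\in\mathcal C}\mathbb E_Q[\varphi].$$
A test that ignores the data has risk one.

**Theorem 5.** *Fix $\Delta\ge2$ and $\beta>0$ with $R<1$, and fix $0\le\epsilon<1$. Consider any sequence of recorded networks.*

*If $\epsilon<\liminf\epsilon_N^*$, the risk of Algorithm 1 against $\mathcal B_\epsilon$ tends to zero.*

*If $\epsilon>\limsup\epsilon_N^*$, then $\inf_\varphi\operatorname{Risk}(\varphi,\mathcal C)\to1$, even for tests that know $\beta$, in each of these cases:*

1. *$\mathcal C=\mathcal B_\epsilon$.*
2. *The networks are tree-like, and $\mathcal C$ consists of the logistic context models in $\mathcal B_\epsilon$.*
3. *The networks have girth at least $\log_\Delta N$, and $t\le\tan^2(\pi/(4\Delta))$. The class $\mathcal C$ consists either of the context models in $\mathcal S_\epsilon$, or of the laws in $\mathcal S_\epsilon$ that are faithful to the bidirected graph on their true network.*

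Case 1 follows fairly directly from the random-cluster representation. Cases 2 and 3 show that strong modeling assumptions give no additional tolerance.

For example, suppose everyone has four recorded friends, the girth condition holds, and $t=0.03$. Then the threshold is 9%, even under faithfulness and full sharing. Since $\epsilon_N^*\le R$ on every network, no fixed positive omission rate is safe for all $\beta>0$.

The impossibility also applies to causal effects. Consider the average peer effect
$$\tau=\frac1N\sum_v\Big(\mathbb E[X_v\mid\operatorname{do}(X_{-v}=\mathbf 1)]-\mathbb E[X_v\mid\operatorname{do}(X_{-v}=-\mathbf 1)]\Big).$$
By the identification formulas in Section 5 of Wu and Bhattacharya, $\tau=0$ under latent confounding. Under contagion, $\tau=\frac2N\sum_v\tanh(\beta|E_v|)\ge2t$.

**Corollary 6.** *In each impossibility case of Theorem 5, a confidence set for $\tau$ with coverage $1-\alpha$ over $\mathcal C$ contains zero with probability at least $1-\alpha-o(1)$ under contagion.*

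## 6 Discussion and Conclusions

For balanced subcritical Ising contagion, the assumption of a known network can be relaxed up to the omission rate $\epsilon_N^*$ and no further. On regular tree-like networks, contagion can be established when its reproduction number exceeds the fraction of unrecorded ties. It cannot be established when the inequality is reversed.

The threshold is a worst case over which ties are missing. Our constructions omit mainly ties between friends of friends, and we make no impossibility claim for ties missing completely at random. Our hidden variables may have more than two children. The bidirected model allows this, but we have not proved the result for strictly pairwise hidden variables.

We also leave open nonzero fields, the boundary $\epsilon=\lim\epsilon_N^*$, and full sharing outside the girth and strength conditions of Theorem 4(b).

## Appendix A. Facts About the Ising Model

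Let $\xi$ have law proportional to $\prod_{ab}(1+q\,\xi_a\xi_b)$, where the product is over the edges of a finite graph and $0<q<1$. Write $\rho_{ab}=\mathbb E[\xi_a\xi_b]$. We use four published facts.

- **Griffiths (1967).** Correlations increase with the couplings. In particular, $\rho_{ab}\ge q^{\operatorname{dist}(a,b)}$.
- **Fisher (1967).** $\rho_{ab}\le\sum_\gamma q^{|\gamma|}$, where the sum is over self-avoiding paths from $a$ to $b$.
- **Lebowitz (1974).** $\mathrm{Cov}(\xi_a\xi_b,\xi_c\xi_d)\le\rho_{ac}\rho_{bd}+\rho_{ad}\rho_{bc}$.
- **Edwards and Sokal (1988).** The law of $\xi$ is obtained by drawing a suitable random partition of the vertices and giving its classes independent fair signs.

Insert a vertex in each tie of $\mathcal F$, and let $\xi=(X,H)$ be the Ising model on this subdivided graph with $q=s$:
$$\mathbb P(x,h)\propto\prod_v\prod_{e\in E_v}(1+s\,x_vh_e). \tag{4}$$
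Summing over $h_{ij}$ gives $2(1+tx_ix_j)$, so $X\sim P_\beta$.

From any vertex of the subdivided graph there are at most $\Delta(\Delta-1)^{\ell/2}$ self-avoiding paths of length $\ell$. Fisher's bound therefore gives
$$\sum_b\rho_{ab}\le K_0:=\frac\Delta{1-\sqrt R},\qquad\sum_{b:\operatorname{dist}(a,b)>r}\rho_{ab}\le K_0R^{r/2}. \tag{5}$$
For any set $\mathcal P$ of unordered pairs, summing Lebowitz's inequality gives
$$\operatorname{Var}\Big(\sum_{ab\in\mathcal P}\xi_a\xi_b\Big)\le K_0^2|\mathcal P|. \tag{6}$$

Let $\pi$ be any random variable coupled with $\xi$ such that $\mathbb E[\xi_a\xi_b\mid\pi]\ge0$ for all $ab\in\mathcal P$. Then
$$\sum_{ab\in\mathcal P}\mathbb E[\xi_a\xi_b\mid\pi]=\sum_{ab\in\mathcal P}\rho_{ab}+o_p(N). \tag{7}$$
To see this, split the pairs at distance $r_N=\lceil\log\log N\rceil$. There are at most $N^{1+o(1)}$ near pairs. Conditional expectation does not increase variance, so by (6) their sum has standard deviation at most $N^{1/2+o(1)}$. The sum over far pairs is nonnegative and has expectation $o(N)$ by (5).

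## Appendix B. Proof of Lemma 1

The Griffiths and Fisher bounds give
$$C_{\rm on}\ge t|E|,\qquad C_{\rm off}\le\frac12\sum_{k\ge2}n_kt^k=t|E|(\chi-1). \tag{8}$$
Hence $\epsilon_N^*\le1-1/\chi$. Also $n_k\le n_1(\Delta-1)^{k-1}$, with equality for $\Delta$-regular networks. So $\chi\le1/(1-R)$, again with equality in the regular case.

Now fix $k$, and take a unit $v$ whose radius-$k$ ball induces a tree. The only path of length at most $k$ from $v$ to a neighbor is their tie. By Fisher's bound,
$$\sum_{j:\,vj\in E}\rho_{vj}\le t|E_v|+O(R^k).$$
The non-backtracking walks from $v$ of length $\ell\le k$ end at distinct units at distance exactly $\ell$. By Griffiths' bound, each of these units has correlation at least $t^\ell$ with $v$.

Along a tree-like sequence, summing over $v$ shows that both inequalities in (8) are equalities up to $O(NR^k)+o(N)$. Letting $k\to\infty$ finishes the proof. ∎

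## Appendix C. Proof of Lemma 2

**The mixture.** Define a joint law by
$$\mathbb P(\pi,h,x)\propto\prod_v\nu_v(\sigma_v)\,w_{\sigma_v}(h_{E_v})\,\big(1+x_v\,g_{\sigma_v}(h_{E_v})\big). \tag{9}$$
All factors are nonnegative. By (2), summing over $\pi$ gives (4). Hence $X\sim P_\beta$.

Given $\pi$, let the contexts be the classes of the equivalence relation on $E$ generated by the blocks of the $\sigma_v$. Each context is connected. As a function of $h$, the product $\prod_vw_{\sigma_v}$ is proportional to the indicator that $h$ is constant on contexts. Each factor $1+x_vg_{\sigma_v}$ sums to $2$ over $x_v$.

It follows that, given $\pi$, the contexts have independent fair signs. Given also those signs, the $X_v$ are independent with means $g_{\sigma_v}$. So the conditional law $Q_\pi$ of $X$ is a context model.

**The number of unrecorded ties.** A context with $\ell$ ties has at most $\ell+1$ units. It therefore creates at most $\binom{\ell+1}2-\ell=\binom\ell2$ unrecorded ties. Since $\mathbb E[H_eH_f\mid\pi]$ is the indicator that $e$ and $f$ lie in one context,
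$$|E_\pi^*\setminus E|\le Z(\pi):=\sum_{\{e,f\}:\,e\ne f}\mathbb E[H_eH_f\mid\pi].$$

A self-avoiding path from $e$ to $f$ in the subdivided graph visits some $k\ge2$ ties and has weight $s^{2(k-1)}=t^{k-1}$. Its sequence of ties is a non-backtracking walk in $\mathcal F$, and this walk determines the path. Fisher's bound thus gives
$$\mathbb EZ\le\frac12\sum_{k\ge2}n_kt^{k-1}=(\chi-1)|E|.$$
This proves the lemma. For later use, applying (7) to $Z$ also gives
$$|E_\pi^*\setminus E|\le(\chi-1)|E|+o_p(N). \tag{10}$$
∎

## Appendix D. Proof of Lemma 3

**Part (a).** Generate $h$ by drawing a fair sign $x'$, letting marked ties copy it, and giving the other ties independent fair signs. This shows that
$$\sum_\sigma\nu_v(\sigma)w_\sigma(h)=\frac12\sum_{x'=\pm1}\prod_e(1+sx'h_e).$$
The right side is the part of $\prod_e(1+sxh_e)$ that is even in $x$. Since $1+sxh_e=e^{axh_e}/\cosh a$, the ratio of the odd part to the even part is $x\tanh(a\sum_eh_e)$. This is (2).

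**Part (b): the law of the pairs.** For $1\le d\le\Delta$, define
$$G_d(z)=\sum_j\binom d{2j}t^j(z-1)^j=\frac{(1+s\sqrt{z-1})^d+(1-s\sqrt{z-1})^d}2.$$
This polynomial has degree $\lfloor d/2\rfloor$, and $G_d(1)=1$. Substituting $s\sqrt{z-1}=\mathrm i\tan\alpha$ turns it into $\cos(d\alpha)/\cos^d\alpha$. Its roots are therefore
$$z=1-\frac1t\tan^2\frac{(2j+1)\pi}{2d},\qquad0\le j<\lfloor d/2\rfloor.$$
They are all negative, because $t=\tan^2\theta$ and $\theta<\pi/(2d)$. So $G_d$ has nonnegative coefficients and is the probability generating function of a random integer $K$.

With $d=|E_v|$, draw $K$ and then choose $K$ disjoint pairs of ties uniformly at random. Exactly $\binom Kj$ sets of size $2j$ are unions of pairs, and $\mathbb E\binom Kj=\binom d{2j}t^j$. By symmetry, each set of size $2j$ is a union of pairs with probability $t^j$.

For $J\subseteq E_v$, let $K_J$ count the pairs contained in $J$. Then $\mathbb E\binom{K_J}j=\binom{|J|}{2j}t^j$, so $K_J$ has generating function $G_{|J|}$, where $G_0=1$.

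**The response.** For real polynomials $p$ of degree at most $\Delta$, define the linear functional
$$\Lambda[p]=\int_0^\infty\frac{\operatorname{Im}p(\mathrm i\sinh\theta y)}{\sinh(\pi y/2)}\,dy.$$
The integral converges because $\Delta\theta<\pi/2$. The functional vanishes on even polynomials, and $g_m(u)=\Lambda[\prod_b(1+zu_b)]$. Oddness, symmetry and the averaging property follow.

We use the standard integral
$$\int_0^\infty\frac{\sinh cy}{\sinh(\pi y/2)}\,dy=\tan c\qquad(|c|<\pi/2). \tag{11}$$
For $c>0$,
$$\Big|\operatorname{Im}\prod_{b=1}^m(1+\mathrm iu_b\sinh c)\Big|\le\sum_{k\text{ odd}}\binom mk\sinh^kc\le\sum_{k\text{ odd}}\binom mk\sinh^kc\,\cosh^{m-k}c=\sinh mc.$$
The second inequality is strict for $m\ge2$. By (11), $|g_m|<\tan m\theta\le1$ for $2\le m\le\Delta$. Also $|g_1|=s<1$.

**The identity (2).** Draw $\sigma$ as above, give its blocks independent fair signs, and write $h^J=\prod_{e\in J}h_e$. Comparing coefficients of $h^J$ and $xh^J$ shows that (2) is equivalent to
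$$\mathbb E[h^J]=s^{|J|}\,\mathbf 1\{|J|\text{ even}\},\qquad\mathbb E[h^Jg_\sigma(h)]=s^{|J|}\,\mathbf 1\{|J|\text{ odd}\}\qquad(J\subseteq E_v).$$
The first equation holds because $\mathbb E[h^J\mid\sigma]$ is the indicator that $J$ is a union of pairs.

For the second, let $k=|J|$. Given $\sigma$, the monomial $h^J$ is a product of $k-2K_J$ distinct block signs. Therefore
$$\mathbb E[h^Jg_\sigma(h)]=\mathbb E\,\Lambda[z^{k-2K_J}]=\Lambda[z^kG_k(z^{-2})].$$
For even $k$ this is zero, as required.

For odd $n\le\Delta$, let $U_n$ be the polynomial with $U_n(\sin\alpha)=\sin n\alpha$. Then $U_n(\mathrm i\sinh c)=\mathrm i\sinh nc$, so (11) gives $\Lambda[U_n]=\tan n\theta$.

For odd $k$, expand $\sin^k\alpha=\sum_nc_n\sin n\alpha$ over odd $n\le k$. With $z=\sin\alpha$ and $s=\tan\theta$,
$$\begin{aligned}
z^kG_k(z^{-2})&=\frac{(\sin\alpha+s\cos\alpha)^k+(\sin\alpha-s\cos\alpha)^k}2\\
&=\frac{\sin^k(\alpha+\theta)+\sin^k(\alpha-\theta)}{2\cos^k\theta}
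=\frac{\sum_nc_n\cos(n\theta)\,U_n(z)}{\cos^k\theta}.
\end{aligned}$$
Applying $\Lambda$ gives $\sum_nc_n\sin(n\theta)/\cos^k\theta=\tan^k\theta=s^k$. ∎

## Appendix E. Proof of Theorem 4

Lemmas 2 and 3 give both mixtures, the bound on unrecorded ties, and part (a). Strict positivity in (b) follows from $|g_m|<1$. It remains to prove the claims in (b) about sharing and degrees.

**Geometry of the contexts.** A tie is paired with at most one other tie at each endpoint. So each context is an open or closed trail whose consecutive ties are paired.

Call a cycle of $\mathcal F$ *bad* if, at all but at most three of its units, its two ties are paired with each other. Suppose there is no bad cycle, as is always the case in a forest. Then the following hold.

1. *Each context is a path.* Otherwise, a shortest segment between two visits to one unit is a bad cycle.
2. *Two contexts share at most one unit.* Otherwise, take two common units that are consecutive along the first path. The segments of the two paths between these units form a bad cycle.
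3. *No three contexts meet pairwise in three distinct units.* Otherwise, the three segments between these units form a bad cycle.

By statement 1, different blocks at a unit lie in different contexts. By statements 2 and 3, every triangle of the true network $\mathcal F^*_\pi$ lies in a single context. Hence every clique with at least two units lies in a unique context.

**Sharing.** Fix $S\subseteq V$. The contexts with at least two units in $S$ correspond bijectively to the maximal cliques of $\mathcal F_\pi^*[S]$ with at least two units. Every other context affects at most one unit of $S$, and averaging over its sign replaces that unit's response $g_m$ by $g_{m-1}$.

So $X_S$ can be generated by giving each of these maximal cliques an independent fair sign and applying (3) at each unit. This description depends only on $\mathcal F_\pi^*[S]$ and $t$. Thus $Q_\pi$ is shared. For a single tie it gives correlation $\mathbb E[g_1^2]=t$.

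**Probability of a bad cycle.** Let $\nu=\prod_v\nu_v$. Suppose $\pi$ has $p$ pairs in total and $c(\pi)$ closed trails. It then has $|E|-p+c(\pi)$ contexts, so the uniform average of $\prod_vw_{\sigma_v}$ over $h$ is $2^{c(\pi)}$. By (9), $\mathbb P(\pi)\propto\nu(\pi)2^{c(\pi)}$. Hence every event $\mathcal A$ satisfies
$$\mathbb P(\mathcal A)\le\nu(\mathcal A)+\mathbb E_\nu[2^c]-1. \tag{12}$$

By Appendix D, $\mathbb E_\nu w_{\sigma_v}=\sum_Js^{|J|}h^J$, where the sum is over $J\subseteq E_v$ of even size. Multiply over $v$ and average over $h$. The surviving terms are the subgraphs $\omega$ with all degrees even, and each of these is an edge-disjoint union of cycles. Therefore
$$\mathbb E_\nu[2^c]=\sum_{\omega\text{ even}}t^{|\omega|}\le\prod_{\text{cycles }C}(1+t^{|C|})\le e^{\delta_N},\qquad\delta_N:=\sum_{\text{cycles }C}|C|^3t^{|C|-3}.$$
Under $\nu$, the units act independently and each specified pair has probability $t$. So the $\nu$-probability that some cycle is bad is at most $\delta_N$.

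There are at most $2N(\Delta-1)^\ell$ cycles of length $\ell$. Convexity of the tangent gives $t\le\tan^2(\pi/(4\Delta))\le\Delta^{-2}$, so $\Delta R<1$. Under the girth condition, every cycle length $\ell$ satisfies $N\le\Delta^\ell$. Thus
$$\delta_N\le2t^{-3}\sum_{\ell\ge\log_\Delta N}\ell^3(\Delta R)^\ell\longrightarrow0.$$
By (12), there is no bad cycle with probability $1-o(1)$.

**Degrees.** Any $j$ specified disjoint pairs at one unit occur together with $\nu$-probability at most $t^j$. So some context has at least $k$ ties with $\nu$-probability at most $n_kt^{k-1}\le\Delta NR^{k-1}$. By (12), all contexts have $O(\log N)$ ties with probability $1-o(1)$. Each unit belongs to at most $\Delta$ contexts, which gives the degree bound. ∎

## Appendix F. Proof of Theorem 5 and Corollary 6

### F.1 Consistency below the threshold

Let $\mu$ be the common mean of the units. Let $\widetilde T_1,\widetilde T_2$ be the statistics in Algorithm 1 with $\bar X$ replaced by $\mu$. Each unit appears in at most $D=\Delta^{r_N+1}=N^{o(1)}$ summands, and the replacement changes each summand by at most $4|\bar X-\mu|$.

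Take $Q\in\mathcal B_\epsilon$. Then $|E^*|\le|E|/(1-\epsilon)=O(N)$, so $\operatorname{Var}\bar X=O(1/N)$. Two summands of $\widetilde T_k$ are independent unless they share a unit or are joined by a true tie. There are at most $(N+2|E^*|)D^2$ such pairs of summands. Hence, uniformly over $Q$,
$$\mathbb E\big|T_k-\mathbb E\widetilde T_k\big|\le N^{1/2+o(1)},\qquad k=1,2. \tag{13}$$
Only true ties contribute to $\mathbb E\widetilde T_2$, so (1) gives $(1-\epsilon)\mathbb E\widetilde T_2\le\epsilon|\mathbb E\widetilde T_1|$. By (13) and Markov's inequality, the algorithm returns "contagion" with probability $o(1)$, uniformly over $\mathcal B_\epsilon$.

Under $P_\beta$, the bound (13) follows from (5) and (6). Moreover $\mathbb E\widetilde T_1=C_{\rm on}$, and $\mathbb E\widetilde T_2=C_{\rm off}-o(N)$ by (5). Thus
$$(1-\epsilon)T_2-\epsilon|T_1|=(\epsilon_N^*-\epsilon)(C_{\rm on}+C_{\rm off})+o_p(N).$$
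Since $C_{\rm on}\ge tN/2$, this exceeds $N^{3/4}$ with probability tending to one when $\epsilon<\liminf\epsilon_N^*$.

### F.2 Impossibility above the threshold

If $P_\beta=\sum_\pi\mathbb P(\pi)Q_\pi$, every test satisfies
$$\mathbb E_{P_\beta}[\varphi]\le\sup_{Q\in\mathcal C}\mathbb E_Q[\varphi]+\mathbb P(Q_\pi\notin\overline{\mathcal C}). \tag{14}$$
Here $\overline{\mathcal C}$ is the closure of $\mathcal C$ in the finite-dimensional probability simplex. So it suffices to find a mixture for which the last term tends to zero.

Put $\lambda=\epsilon/(1-\epsilon)$ and $m=\lfloor\lambda|E|\rfloor$. The first condition in (1) allows up to $m$ unrecorded ties. Since $\epsilon>\limsup\epsilon_N^*$, there is a $\delta>0$ such that $C_{\rm off}\le(\lambda-\delta)C_{\rm on}$ for all large $N$.

Let $C_{\rm on}(\pi)$ and $C_{\rm off}(\pi)$ be the corresponding sums under $Q_\pi$. Suppose the components have mean zero and nonnegative correlations. Then (7) and $C_{\rm on}\ge tN/2$ give, with probability $1-o(1)$,
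$$C_{\rm off}(\pi)\le\frac m{|E|}\,C_{\rm on}(\pi). \tag{15}$$
If $Q_\pi$ satisfies (15) and needs at most $m$ unrecorded ties, add arbitrary ties to its true network until exactly $m$ are unrecorded. This is possible for large $N$ and preserves the Markov property. Both conditions in (1) then hold, so $Q_\pi\in\mathcal B_\epsilon$.

**Case 1.** Use the Edwards–Sokal mixture on $\mathcal F$, and join units in the same class. Correlations are zero or one, so the number of unrecorded ties is $C_{\rm off}(\pi)$. Since $C_{\rm on}(\pi)\le|E|$, this number is at most $m$ whenever (15) holds.

**Case 2.** Use Theorem 4(a). The responses are increasing functions of independent signs, and such functions are nonnegatively correlated (Harris, 1960). So (15) applies. Lemma 1 gives $\chi-1=C_{\rm off}/C_{\rm on}+o(1)\le\lambda-\delta+o(1)$. By (10), at most $m$ ties are unrecorded with probability $1-o(1)$.

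**Case 3.** Use Theorem 4(b). The networks are tree-like, so as in Case 2 at most $m$ ties are unrecorded with probability $1-o(1)$. Also $Q_\pi$ is shared with probability $1-o(1)$. When both hold, $Q_\pi\in\mathcal S_\epsilon$ with its own true network, and no ties need to be added. This proves the claim for context models.

It remains to show that each such $Q_\pi$ is a limit of shared laws faithful to the same true network $\mathcal F^*$.

A law on $\{-1,1\}^V$ is determined by its joint cumulants $\kappa(B)$ of distinct variables, indexed by nonempty $B\subseteq V$. By the moment–cumulant formula, it is Markov exactly when $\kappa(B)=0$ for every disconnected $\mathcal F^*[B]$. It is shared exactly when $\kappa(B)$ depends only on the isomorphism type $[B]$ of $\mathcal F^*[B]$.

Add a number $\eta_{[B]}$ to $\kappa(B)$ for every connected $B$ with $|B|\ge3$. Since $Q_\pi$ is strictly positive, all sufficiently small $\eta$ give probability laws. These laws are Markov and shared.

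In a bidirected graph, units $a$ and $b$ fail to be separated given $S$ exactly when they lie in one component $B$ of $\mathcal F^*[S\cup\{a,b\}]$. The other components are independent of $X_B$. So we must show that $X_a$ and $X_b$ are dependent given $X_{B\setminus\{a,b\}}$.

If $|B|=2$, their correlation is $t\ne0$. If $|B|\ge3$, let $p_{\pm\pm}$ be the probabilities that $(X_a,X_b)=(\pm1,\pm1)$ and all other variables in $B$ equal $1$. Conditional independence requires
$$p_{++}p_{--}-p_{+-}p_{-+}=0.$$
Increasing $\eta_{[B]}$ by $2^{|B|}\zeta$ adds $\zeta$ to $p_{++}$ and $p_{--}$, and subtracts $\zeta$ from the other two. The determinant changes by $\zeta(p_{++}+p_{--}+p_{+-}+p_{-+})$. It is therefore a nonzero polynomial in $\eta$.

There are finitely many triples $(a,b,S)$, so there are arbitrarily small $\eta$ that avoid all the zero sets. Two sets that are not separated contain a pair of units that is not separated. The perturbed laws are therefore faithful. Hence $Q_\pi\in\overline{\mathcal C}$, and (14) completes the proof. ∎

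### F.3 Proof of Corollary 6

Let $\varphi$ indicate that the confidence set excludes zero. Coverage gives $\mathbb E_Q[\varphi]\le\alpha$ for every $Q\in\mathcal C$. By (14), $\mathbb E_{P_\beta}[\varphi]\le\alpha+o(1)$. ∎
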